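# Universal Optimality of Replication for Small Files: Exact Thresholds for Generalized Pareto Waiting Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** A small file is coded and stored over $N$ nodes under an integer storage budget. A user reaches a random set of nodes, which respond after i.i.d. waiting times. For exponential waiting times, replication is known to maximize the service rate among quasi-uniform allocations, under both fixed-size and probabilistic access. We ask for which waiting-time distributions replication is optimal among *all* allocations and for *all* system parameters. We answer this exactly for the generalized Pareto family with shape $\xi$, which contains the uniform, exponential and Lomax distributions. Under fixed-size access, the answer is $-(1+\sqrt{17})/2\le\xi\le1$, and this range also works for every access distribution. Under probabilistic access, the answer is $-e\le\xi\le1$. Universal optimality survives small smooth changes of the exponential hazard rate, but fails when any positive constant is added to an exponential waiting time. For increasing hazard rates, the best replication attains at least a fraction $1-1/e$ of the optimal service rate, and this constant is sharp.

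**Index Terms.** Distributed storage, service rate, optimal allocations, replication, generalized Pareto distribution.

## I. Introduction

A distributed storage system (DSS) can spend its budget for a file on a few full copies, or on many smaller coded pieces. With copies, a user waits for only one node, but may reach no copy at all. With pieces, the user is more likely to reach some data, but must wait for several nodes. The service rate of Noori, Soljanin and Ardakani [1] accounts for both effects.

For small files, the waiting time at a node does not depend on how much the node stores. Peng, Noori and Soljanin [2], building on [1], showed that replication (minimal spreading) is then optimal for all system parameters. Their result covers exponential waiting times, quasi-uniform allocations and two access models. They list other distributions as a future direction. Leong, Dimakis and Ho [3] studied exponential waiting times when all nodes are accessible. They showed that replication is the best symmetric allocation for integer budgets, and conjectured that some symmetric allocation is always optimal. Non-exponential times appear in [4], where the choice is the code rate rather than the allocation of a given budget.

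If the waiting time is constant, the service rate is proportional to the recovery probability. Replication is then often suboptimal, and optimal allocations can be nonuniform [5]. That problem is tied to the conjectures of Erdős and Samuels [6], and has seen recent progress [7], [8]. Thus the optimality of replication depends on the distribution. We ask where it ends. To our knowledge, this boundary has not been studied, even for quasi-uniform allocations.

Our method is to round a coded allocation to a replicated one, and to compare the two on each accessed set. The rounding is the pipage method of Ageev and Sviridenko [9]. The main work is a sharp bound on the rate of an arbitrary accessed set.

Sec. II gives the model and Sec. III summarizes the results. Sec. IV develops the tools. Sec. V treats generalized Pareto waiting times, and Sec. VI treats other distributions. Sec. VII concludes.

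## II. System Model and Problem Formulation

### A. Storage Model

A file of unit size is MDS coded and stored over $N$ nodes. The budget $m$ is an integer with $1\le m\le N$. An *allocation* is a vector $x\in[0,1]^N$ with $\sum_i x_i=m$. A set $A$ of nodes can recover the file iff $x(A):=\sum_{i\in A}x_i\ge1$.

The $\alpha$ *quasi-uniform* allocation stores $1/\alpha$ on each of $m\alpha$ nodes. The case $\alpha=1$ is *replication*, and $\alpha=N/m$ is *maximal spreading*.

### B. Data Access and Delivery Models

A request reaches a random set $\mathcal A$ of nodes.

- *Fixed-size access:* $\mathcal A$ is a uniformly random $r$-subset.
- *Probabilistic access:* each node is reached independently with probability $q=1-p$.
- *General access:* $\mathcal A$ has an arbitrary distribution.

*Full access* ($r=N$, or $p=0$) belongs to all three models. A responding node delivers all of its data. The download ends when one unit has arrived.

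### C. Download-Time Models

The waiting times are positive and i.i.d. with distribution $F$. They are independent of $\mathcal A$ and do not depend on $x$. We write them as $g(E_i)$, where the $E_i$ are unit exponentials and $g(t)=F^{-1}(1-e^{-t})$. In all our theorems, $g(t)=g(0)+\int_0^t w$ for some $w\ge0$.

The *generalized Pareto* distribution $F_\xi$ is given by
$$1-F_\xi(t)=(1+\xi t)_+^{-1/\xi},\qquad g(0)=0,\qquad w(t)=e^{\xi t}.$$
It is Lomax for $\xi>0$, exponential for $\xi=0$, and uniform for $\xi=-1$. For $\xi=-a<0$, its support is $[0,1/a]$. The time scale affects no comparison, so we omit it.

### D. Performance Metric

Fix $A$ with $x(A)\ge1$, and let $T$ be the download time when the waiting times are the $E_i$. The actual download time is $g(T)$, and the rate $R(A)$ is defined by
$$\frac1{R(A)}=\mathbb E\,g(T)=g(0)+\int_0^\infty w(t)\Pr(T>t)\,dt. \tag{1}$$
We set $R(A)=0$ if this mean is infinite or if $x(A)<1$. As in [1], [2], the *service rate* is
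$$\mu_s(x)=\sum_A\Pr(\mathcal A=A)\,R(A).$$

For real $b>0$, put $h(b)=1/\mathbb E\,g(E_1/b)$, and put $h(0)=0$. Then $h(k)$ is the rate of $k$ replicas. For $F_\xi$, we write $R_\xi$ for $R$, and we have $h(b)=(b-\xi)_+$ for $b>0$.

## III. Problem Statement and Contributions

The following symbols refer to a fixed accessed set $A$.

| Symbol | Meaning |
|---|---|
| $X$, $c$ | accessed data $x(A)$, and its excess $X-1$ |
| $y$ | largest share, $\max_{i\in A}x_i$ |
| $K$ | sum of independent Bernoulli$(x_i)$ variables, $i\in A$ |
| $V$ | $\operatorname{Var}K=\sum_{i\in A}x_i(1-x_i)$ |
| $P$ | $\Pr(K=0)=\prod_{i\in A}(1-x_i)$ |

We say that replication is *universally optimal* for $F$ under an access model if, for all $N$, $m$ and all access distributions in that model, some replication maximizes $\mu_s$ over all allocations. Let
$$a_*=\frac{1+\sqrt{17}}2=2.5615\ldots$$

**Table I. Universal optimality of replication for $F_\xi$**

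| Access | Necessary and sufficient condition | Theorems |
|---|---|---|
| General | $-a_*\le\xi\le1$ | 1, 2 |
| Fixed-size | $-a_*\le\xi\le1$ | 1, 2 |
| Probabilistic | $-e\le\xi\le1$ | 3, 4 |

Outside these ranges, a quasi-uniform allocation already beats replication in some system. The case $\xi=0$ extends the small-file theorems of [1], [2] to all allocations and all access distributions. It also contains the integer-budget case of the conjecture in [3]. We further prove the following.

- Replication is universally optimal under general access whenever the hazard rate $\lambda$ is positive and continuously differentiable with $|(1/\lambda)'|\le1/9$ (Theorem 5).
- It is not universally optimal, in any of the three models, for shifted exponential or classical Pareto waiting times (Theorem 6).
- For nondecreasing hazard rates, the best replication is within the sharp factor $1-1/e$ of the optimum. Under full access, replication is optimal whenever $F/(1-F)$ is convex (Theorem 7).

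## IV. Rounding and Service Rate Bounds

The first lemma reduces the problem to a single accessed set. Its proof is pipage rounding [9].

**Lemma 1.** Fix an allocation $x$, an access distribution and $\eta>0$. Suppose that for each $A$ with $X\ge1$ there is a concave function $\ell_A\le h$ on $\{0,1,2,\dots\}$ with $\mathbb E\,\ell_A(K)\ge\eta R(A)$. Then some replication has service rate at least $\eta\mu_s(x)$.

*Proof.* Put $\ell_A=0$ when $X<1$. For $z\in[0,1]^N$, let $K_A(z)$ be a sum of independent Bernoulli$(z_i)$ variables over $i\in A$, and let
$$\Phi(z)=\sum_A\Pr(\mathcal A=A)\,\mathbb E\,\ell_A(K_A(z)).$$
This function is multilinear, and concavity of the $\ell_A$ makes its mixed second derivatives nonpositive. Hence it is convex along any line that moves mass between two coordinates.

Start at $x$. Since $m$ is an integer, a nonintegral point has two fractional coordinates. We can move mass between them until one is integral, without decreasing $\Phi$. Repeating this gives a replication $z$ with $\mu_s(z)\ge\Phi(z)\ge\Phi(x)\ge\eta\mu_s(x)$. ∎

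In the rest of this section, $X\ge1$. Let $U\subseteq A$ be the set of nodes that have not yet responded. Call $U$ *terminal* if $x(U)\le c$, which means that the download is complete. The next lemma is a standard drift argument.

**Lemma 2.** Let $\xi\le1$. Suppose that $v(U)\le0$ for terminal $U$, and that
$$\sum_{i\in U}\big[v(U)-v(U\setminus i)\big]\le1+\xi v(U)$$
for all other $U$. Then $1/R_\xi(A)\ge v(A)$.

*Proof.* Let $D(U)=\mathbb E\int_0^Te^{\xi t}dt$ when the exponential download starts from $U$. Then $D(A)=1/R_\xi(A)$, and $D$ vanishes on terminal sets. For other sets, conditioning on the first response gives
$$D(U)=\frac{1+\sum_{i\in U}D(U\setminus i)}{|U|-\xi},$$
read as $\infty$ if $|U|=\xi=1$. Induction on $|U|$ gives $D\ge v$. ∎

For $a>0$, define
$$\phi_a=\mathbb E\,e^{-aT},\qquad \beta_a=\frac{a\phi_a}{1-\phi_a},\qquad\text{so that}\qquad R_{-a}(A)=a+\beta_a.$$

**Lemma 3.** (i) For $0\le\xi\le1$,
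$$R_\xi(A)\le X-\xi-\theta V,\qquad\text{where }\theta=\frac{1-\xi}{2X+1-\xi}. \tag{2}$$
(ii) For $0<a\le1$, we have $\beta_a\le X-a(1-y)$.

(iii) We have
$$\phi_1\le\frac{c+y}{X+y},\qquad \phi_2\le\frac{(c+y)(c+2y)}{(X+y)(X+2y)}. \tag{3}$$
These two bounds hold for any shares in $[0,y]$ with total $X$ and any terminal level $c\in[0,X)$, even if $X-c\ne1$.

*Proof.* (i) Let $S=X-x(U)$ and $f(S)=S-\theta S(1-S)$. Since $\sum_{i\in U}x_i(1-x_i)\ge V-S$,
$$
\begin{aligned}
\sum_{i\in U}[f(S+x_i)-f(S)]+\xi f(S)
&\le(X-S)(1+2\theta S)-\theta(V-S)+\xi f(S)\\
&=X-\theta V-(2-\xi)\theta S^2.
\end{aligned}
$$
Also $f(S)\ge1$ for $S\ge1$. The right side of (2) is nonnegative, because $\theta V\le\theta X\le(1-\xi)/2$. For any larger number $\varrho$, Lemma 2 applies to $v=(1-f(S))/\varrho$ and gives $R_\xi(A)\le\varrho$.

(ii), (iii) Let $u$ be positive, convex and decreasing on $(-y,\infty)$. For $b=x(U)>c$, convexity gives
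$$\sum_{i\in U}[u(b-x_i)-u(b)]\le\frac by\,[u(b-y)-u(b)].$$
If the right side is at most $au(b)$ for $c<b\le X$, then Lemma 2 applies with $\xi=-a$ and $v=(1-u(b)/u(c))/a$. It gives $\phi_a\le u(X)/u(c)$.

For $a\le1$, take $u(b)=1/(b+y+X(1/a-1))$. The right side equals $u(b)\,b/(b+X(1/a-1))\le au(b)$. This gives (ii) and the first bound in (3). For $a=2$, take $u(b)=1/((b+y)(b+2y))$. The right side equals $2u(b)$. ∎

To change the distribution, we use a theorem of Birnbaum, Esary and Marshall [10]: if $T$ is the lifetime of a coherent system with independent exponential components, then $-t^{-1}\log\Pr(T>t)$ is nondecreasing. Our $T$ is such a lifetime. The components are the nodes, and the system works while $x(U)>c$.

**Lemma 4.** Suppose that $w(t)e^{-\xi t}$ is nonincreasing, $b>\max(\xi,0)$, and $R_\xi(A)\le b-\xi$. Then $R(A)\le h(b)$. In particular, $\beta_a$ is nonincreasing in $a$.

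*Proof.* By [10], the function $e^{\xi t}(\Pr(T>t)-e^{-bt})$ changes sign at most once, from positive to negative. Its integral over $[0,\infty)$ is $1/R_\xi(A)-1/(b-\xi)\ge0$. Hence its integral over every initial interval is nonnegative.

The function $w(t)e^{-\xi t}$ is a nonnegative mixture of indicators of initial intervals. Therefore $\int w(t)\Pr(T>t)\,dt\ge\int w(t)e^{-bt}dt$, and (1) gives the claim. For the last assertion, take $\xi=-a$, $b=\beta_a$ and $w(t)=e^{-a't}$ with $a'\ge a$. ∎

Lemmas 3 and 4 give
$$\beta_a\le X-(1-y)\qquad\text{for } a\ge1. \tag{4}$$

## V. Storage Allocation for Generalized Pareto Waiting Times

### A. Fixed-Size and General Access Models

Let $X\ge1$. Call a node of $A$ *essential* if $x_i>c$, so that the download cannot end without it. Let $j$ be the number of essential nodes, let $s$ be their total share, and let $d=(1-s)_+$. Our main inequality is proved in the Appendix.

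**Lemma 5.** Let $X\ge1$ and $0<a\le e$. Then
$$\beta_a\le X-aP, \tag{5}$$
except possibly when $a>a_*$, $j=2$ and $d\le6c$ all hold.

**Theorem 1 (replication optimality condition).** If $-a_*\le\xi\le1$, then replication is universally optimal for $F_\xi$ under general access, and hence under fixed-size and probabilistic access.

*Proof.* We apply Lemma 1 with $\eta=1$. For $0\le\xi\le1$, take $\ell_A(k)=k-\xi$ and use (2).

For $\xi=-a<0$, the function $h(k)=k+a\mathbf 1\{k\ge1\}$ is concave, so we take $\ell_A=h$. By (5),
$$R_{-a}(A)\le X+a(1-P)=\mathbb E\,h(K).\qquad∎$$

**Theorem 2 (replication non-optimality condition).** If $\xi>1$ or $\xi<-a_*$, then for $F_\xi$ the $2$ quasi-uniform allocation beats replication in some system with fixed-size access.

*Proof.* Let $N=2m$ and $x_i=1/2$ for all $i$.

For $\xi>1$, take full access and $m>\xi$. Replication has rate $m-\xi$. Under $x$, the time $T$ is a sum of independent exponentials with rates $2m$ and $2m-1$. Hence
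$$\mu_s(x)=\frac{\xi}{\mathbb E\,e^{\xi T}-1}=\frac{(2m-\xi)(2m-1-\xi)}{4m-1-\xi}=m-\xi+\frac{m(\xi-1)}{4m-1-\xi}>m-\xi.$$

For $\xi=-a<0$, take $r=2$. Then $\mu_s(x)=a+2/(a+3)$, while replication has rate
$$1+a\Big(1-\frac{m-1}{2(2m-1)}\Big)\longrightarrow1+\frac{3a}4\qquad(m\to\infty).$$
The limit is smaller than $\mu_s(x)$ iff $a^2-a-4>0$, that is, iff $a>a_*$. ∎

**Remark 1.** The second example applies to any $F$ with finite mean $\bar\tau$. The minimum and maximum of two waiting times have means $\bar\tau(1-G)$ and $\bar\tau(1+G)$, where $G$ is the Gini index of $F$. Universal optimality under fixed-size access therefore requires
$$\frac1{1+G}\le\frac12+\frac1{4(1-G)},\qquad\text{that is,}\qquad G\ge\frac{5-\sqrt{17}}4=0.219\ldots$$

*Numerical Analysis.* For $N=40$, $m=20$ and $r=2$, the formulas above give the following rates.

| $\xi$ | $0$ | $-1$ | $-2.7$ | $-5$ |
|---|---|---|---|---|
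| Replication | 1.000 | 1.756 | 3.042 | 4.782 |
| $\alpha=2$ | 0.667 | 1.500 | 3.051 | 5.250 |

Replication loses here at $\xi=-2.7$. We show next that, for the same distribution, it never loses under probabilistic access.

### B. Probabilistic Access Model

For $\xi=-a<0$, replication has rate
$$\mu_{\rm rep}=qm+a(1-p^m).$$
Inequality (5) can fail when $a>a_*$. We compensate for each failure by using sets that differ from the failing set in one node.

**Theorem 3 (replication optimality condition).** If $-e\le\xi\le1$, then replication is universally optimal for $F_\xi$ under probabilistic access.

*Proof.* By Theorem 1, we may assume that $\xi=-a$ with $a_*<a\le e$. We may also assume that $q>0$. For every set $A$, define the surplus
$$\Gamma(A)=X+a(1-P)-R_{-a}(A).$$
With $\Pi=\prod_{i=1}^N(1-qx_i)$, independence gives
$$\mu_s(x)=qm+a(1-\Pi)-\mathbb E\,\Gamma(\mathcal A). \tag{6}$$
Since $1-qx_i\ge p^{x_i}$, we have $\Pi\ge p^m$. Thus we are done if $\mathbb E\,\Gamma(\mathcal A)\ge0$.

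If $X<1$, then $\Gamma(A)\ge0$. If $X\ge1$, Lemmas 4 and 5 give $\beta_a\le\beta_{a_*}\le X-a_*P$. In both cases,
$$\Gamma(A)\ge-(a-a_*)P. \tag{7}$$

Call $A$ *bad* if $\Gamma(A)<0$. We may assume that a bad set exists. We claim that every bad set satisfies
$$\Gamma(A)>-0.06,\qquad \tfrac18<y<0.7,\qquad eP<0.94. \tag{8}$$
By Lemma 5, a bad set has $j=2$ and $d\le6c$. The bounds now follow in turn.

- The first follows from (7) and $P\le1/e$.
- Since $c<y$, we have $1\le s+d\le2y+6c<8y$.
- Both essential nodes must respond, so $1-eP\le X-aP<\beta_a\le2/(a+3)<0.36$. Hence $0.64<eP\le(1-y)e^y$, which forces $y<0.7$.
- The inequality $1-z\le e^{-z-z^2/2}$ gives $eP\le e^{-c-s^2/4}$. Either $c\ge1/12$ or $s\ge1-6c>1/2$. Thus $eP\le e^{-1/16}<0.94$.

*Case 1: $p<1/9$.* By (6) and (7), $\mu_s(x)\le qm+a-a_*\Pi$. It suffices to show that $a_*\Pi\ge ep^m$, which is trivial for $p=0$.

For $p>0$, use a node whose share $y$ lies in $(1/8,3/4)$, which exists by (8). The function $(1-y+py)p^{-y}$ is decreasing in $p$ and log-concave in $y$. It is therefore at least
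$$\min\{\tfrac89\,9^{1/8},\ \tfrac13\,9^{3/4}\}>1.1.$$
Hence $\Pi\ge1.1\,p^m$, and $1.1\,a_*>e$.

*Case 2: $p\ge1/9$.* Number the nodes so that $x_1\ge\dots\ge x_N$. The *leader* of a set is its smallest index. Let $l_1<l_2<\cdots$ be the nodes that lead at least one bad set. Put $J=\lceil4p/q\rceil$, so that $4\le Jq/p\le12$. Adding a node to a set multiplies its probability by $q/p$.

Suppose that a bad set $A$ has leader $l_k$ with $k\le J$. Delete the leader to obtain $B$. The leader is essential, so $0.3<x(B)<1$ by (8). Thus
$$\Gamma(B)\ge0.3+a_*(1-e^{-0.3})>0.9.$$
Each $B$ arises from at most $J$ bad sets. Their total negative contribution to $\mathbb E\,\Gamma(\mathcal A)$ has size at most $12\cdot0.06\Pr(\mathcal A=B)$. The contribution of $B$ covers it.

Suppose instead that $A$ has leader $l_k$ with $k>J$. For $i\le J$, the set $A_i=A\cup\{l_i\}$ has leader $l_i$, and so it determines both $A$ and $i$. With $P$ still referring to $A$, (4) and (8) give
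$$\Gamma(A_i)\ge(1-x_{l_i})(1-aP)>0.3\cdot0.06.$$
These $J$ sets contribute at least $4\cdot0.3\cdot0.06\Pr(\mathcal A=A)$, which covers the negative contribution of $A$.

The sets $B$ cannot recover the file, while the sets $A_i$ can. Hence no surplus is used twice, and $\mathbb E\,\Gamma(\mathcal A)\ge0$. ∎

**Theorem 4 (replication non-optimality condition).** If $\xi>1$ or $\xi<-e$, then for $F_\xi$ maximal spreading beats replication in some system with probabilistic access.

*Proof.* For $\xi>1$, use the full-access example in Theorem 2. By continuity, it also works for small $p>0$.

For $\xi=-a<-e$, choose $\rho>1$ with $\rho<ae^{-\rho}$, and put $q=\rho/m$. For large $m$, we have $\mu_{\rm rep}=\rho+a-a(1-\rho/m)^m<a$. Fix such an $m$, and let $N=m\alpha$ with $\alpha\to\infty$. Since $qm>1$, maximal spreading recovers the file with probability tending to one. Each successful download takes at most $1/a$, so the service rate is at least $a-o(1)$. ∎

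## VI. Storage Allocation for Other Waiting Times

### A. Perturbed Hazard Rates

The hazard rate of $F_\xi$ satisfies $(1/\lambda)'=\xi$. We now allow this derivative to vary.

**Theorem 5 (replication optimality condition).** Let $F$ be continuous, with a positive, continuously differentiable hazard rate $\lambda$ on $\{t\ge0:F(t)<1\}$. Suppose that, for some $\xi\in[0,1)$,
$$\xi-\omega\le(1/\lambda)'\le\xi,\qquad\text{where }\omega=\frac{(1-\xi)^3}{3-\xi}.$$
Then replication is universally optimal for $F$ under general access. The choice $\xi=1/9$ covers the condition $|(1/\lambda)'|\le1/9$.

*Proof.* Here $g(0)=0$ and $(\log w)'=(1/\lambda)'\circ g$. Thus $\tilde w(t)=w(t)e^{-\xi t}$ is nonincreasing, while $\tilde w(t)e^{\omega t}$ is nondecreasing. The first fact shows that
$$\psi(z):=\frac z{h(\xi+z)}=\tilde w(0)+\int_0^\infty e^{-zt}\tilde w'(t)\,dt$$
is positive, concave and nondecreasing for $z>0$. The second shows that $(z+\omega)/h(\xi+z)$ is nonincreasing. Indeed, this ratio is the mean of $\tilde w(t)e^{\omega t}$ at an exponential time of rate $z+\omega$.

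Fix $A$ with $X\ge1$. Put $Z=X-\xi$ and $z_0=Z+V/Z$. Let $L$ be the tangent line at $z_0$ to the convex nonincreasing function $1/\psi$, and define
$$\ell_A(k)=(k-\xi)L(k-\xi).$$
This function is concave. It is at most $h(k)$ for $k\ge1$, and $\ell_A(0)\le0$. Since $\mathbb E[(K-\xi)(K-\xi-z_0)]=0$,
$$\mathbb E\,\ell_A(K)=h(\xi+z_0)\,\frac Z{z_0}.$$
On the other hand, (2) and Lemma 4 give
$$R(A)\le h(X-\theta V)\le h(\xi+z_0)\,\frac{Z-\theta V+\omega}{z_0+\omega}.$$
Thus $R(A)\le\mathbb E\,\ell_A(K)$ whenever $\theta V\ge\omega V/(Z^2+V)$. This holds because $\theta Z^2$ increases with $X$ and equals $\omega$ at $X=1$. Lemma 1 completes the proof. ∎

### B. Shifted Waiting Times

The shift below does not depend on the stored amount, unlike the shift in the large-file model of [2].

**Theorem 6 (replication non-optimality condition).** Let the waiting time be $\Delta+\tau$, where $\Delta>0$, $\tau\sim F_\xi$ and $\xi\ge0$. Under both fixed-size and probabilistic access, maximal spreading beats replication in some system.

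The case $\xi=0$ is the shifted exponential distribution. The case $\Delta=1/\xi$ is the classical Pareto distribution.

*Proof.* The shift replaces a rate $z$ by the bounded increasing function
$$\Psi(z)=\frac z{1+\Delta z}=\frac1\Delta-\frac1{\Delta^2(z+1/\Delta)}.$$
Fix $\rho>1$. Take $N=m\alpha$ and $q=\rho/m$, with $r=\lfloor qN\rfloor$ under fixed-size access. Let $\alpha\to\infty$, and then $m\to\infty$.

Under maximal spreading with $n\ge\alpha$ accessed nodes, $T$ is a sum of independent exponentials with rates $n-\alpha+1,\dots,n$. Also $n/\alpha\to\rho$ in probability. Evaluating $\mathbb E\,e^{\xi T}$, or $\mathbb ET$ when $\xi=0$, shows that the service rate tends to $\Psi(z_1)$, where
$$\frac1{z_1}=\int_0^{\log(\rho/(\rho-1))}e^{\xi t}dt.$$
As $\rho\to\infty$, this gives $z_1=\rho-(1+\xi)/2+o(1)$.

Under replication, the number of accessed copies tends to a Poisson variable $W$ with mean $\rho$. Put $Y=(W-\xi)_++1/\Delta$ and $\bar Y=\mathbb EY$. The service rate tends to $\Psi(z_2)$, where
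$$\frac1{z_2+1/\Delta}=\mathbb E\frac1Y=\frac1{\bar Y}+\frac1{\bar Y^2}\,\mathbb E\frac{(Y-\bar Y)^2}Y.$$
As $\rho\to\infty$, we have $\bar Y=\rho-\xi+1/\Delta+o(1)$. The last expectation is at least $1-o(1)$, by the central limit theorem and Fatou's lemma. Hence $z_2\le\rho-(1+\xi)+o(1)$, which is less than $z_1$ for large $\rho$. ∎

### C. Increasing Hazard and Odds Rates

A distribution has *nondecreasing hazard rate* when $g$ is concave. Distributions with convex odds $F/(1-F)$ form a larger class, studied in [11]. For them, $g(\log(1+z))$ is concave in $z$, so $w(t)e^{-t}$ is nonincreasing.

**Theorem 7 (replication performance guarantee).**

(i) If $F$ has nondecreasing hazard rate, then for every access distribution some replication attains at least $1-1/e$ times the optimal service rate. No larger constant holds for this class, even under fixed-size access.

(ii) If $F/(1-F)$ is convex, then replication is optimal among all allocations under full access.

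*Proof.* (i) Let $X\ge1$. By (2) and Lemma 4 with $\xi=0$, we have $R(A)\le h(X)$. Both $h(b)$ and $b/h(b)=bg(0)+\mathbb E\,w(E_1/b)$ are nondecreasing. Hence the concave function $\ell_A(k)=h(X)\min(1,k/X)$ is at most $h(k)$. The usual coverage estimate gives
$$\mathbb E\min(1,K/X)\ge1-\prod_{i\in A}(1-x_i/X)\ge1-1/e,$$
and Lemma 1 applies.

For sharpness, take $F_{-a}$ and $N=rm$. Maximal spreading always recovers the file, so its rate is at least $a$. As $m\to\infty$, the rate of replication tends to $1+a(1-(1-1/r)^r)$. Now let $r$ and $a$ tend to infinity.

(ii) For $m=1$, every nonempty node must respond, so the claim is immediate. For $m>1$, (2) gives $R_1(A)\le m-1$. Lemma 4 then gives $R(A)\le h(m)$. ∎

## VII. Conclusions and Future Directions

For small files and integer budgets, we determined which generalized Pareto waiting times make replication universally optimal. Replication can lose when waiting times are nearly constant, and also when their tails are very heavy. The heavy-tail threshold is the same for the two standard access models, but the light-tail threshold is not. Three questions remain open.

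*1) Other families.* We do not characterize all distributions for which replication is universally optimal. Remark 1 excludes Weibull shapes above $2.81$ under fixed-size access. We do not know whether all shapes in $(1,2.8]$ qualify.

*2) Larger perturbations.* We do not expect the width $\omega$ in Theorem 5 to be sharp. A natural class to test is that of distributions with nonincreasing density and nondecreasing hazard rate.

*3) Fractional budgets.* Lemma 1 needs an integer budget. Our method does not settle the conjecture of [3] for other budgets.

## Appendix: Proof of Lemma 5

Since $P\le1-y$, Lemma 3(ii) settles $a\le1$. Assume that $1\le a\le e$. We use throughout that $\beta_a$ is nonincreasing in $a$.

We first record two bounds. All essential nodes must respond, so for $j\ge1$ the time $T$ is at least the maximum of $j$ unit exponentials. Therefore
$$\beta_a\le M_j(a):=\frac a{\prod_{i=1}^j(1+a/i)-1}. \tag{9}$$

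Next suppose that $d>0$. Then $c>0$, since $c=0$ makes every nonempty node essential. Put $\nu=d/c$ and $\kappa=j+\nu$. Replace each essential share by a number $c'>c$, keeping the terminal level $c$. The terminal sets, and hence $T$, do not change. All shares are now at most $c'$, and their total tends to $(\kappa+1)c$ as $c'\downarrow c$. By (3), $\phi_1\le2/(\kappa+2)$ and $\phi_2\le6/((\kappa+2)(\kappa+3))$. Equivalently,
$$\beta_1\le\frac2\kappa,\qquad\beta_2\le Q:=\frac{12}{\kappa(\kappa+5)}. \tag{10}$$

### A. No Essential Node

Here $X-y\ge1$, so $P\le(1-y)e^{-(X-y)}\le(1-y)/e$. Thus (4) implies (5).

### B. One Essential Node

Here $d=1-y$. If $d=0$, then $P=0$ and (4) suffices. Otherwise, put $\zeta=d+c=X-y$ and $\sigma=d/\zeta$. Since $P\le de^{-\zeta}$,
$$aP-c\le H_a(\sigma):=\sup_{z\ge0}\big[a\sigma ze^{-z}-(1-\sigma)z\big].$$
It suffices to prove
$$1-\beta_1\ge H_2(\sigma),\qquad1-\beta_2\ge H_e(\sigma), \tag{11}$$
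which cover $a\in[1,2]$ and $a\in[2,e]$, respectively.

The function $H_a$ is convex on $[0,1]$. It vanishes for $\sigma\le1/(a+1)$, and $H_a(1)=a/e\le1$. Moreover,
$$H_2(3/5)\le\tfrac15,\qquad H_e(3/5)\le\tfrac3{10}. \tag{12}$$
These say that $6ze^{-z}\le2z+1$ and $3e\,ze^{-z}\le2z+\frac32$. They follow from $e^z\ge\sqrt e\,(z+\frac12)$ and
$$(2z+1)(z+\tfrac12)\ge4z\ge\frac{6z}{\sqrt e},\qquad(2z+\tfrac32)(z+\tfrac12)\ge(\tfrac52+\sqrt6)z\ge3\sqrt e\,z.$$

*Suppose that $\sigma\ge3/5$.* Since $\kappa=1/(1-\sigma)$, (10) gives
$$1-\beta_1\ge2\sigma-1,\qquad1-\beta_2\ge1-\frac{12(1-\sigma)^2}{6-5\sigma}.$$
Both right sides are concave in $\sigma$. They equal $1/5$ and $9/25$ at $\sigma=3/5$, and both equal $1$ at $\sigma=1$. Convexity of $H_a$ and (12) now give (11).

*Suppose that $\sigma\le3/5$.* Convexity and (12) give
$$H_2(\sigma)\le\tfrac34(\sigma-\tfrac13)_+\le\tfrac9{16}\sigma^2,\qquad H_e(\sigma)\le\tfrac67(\sigma-\tfrac14)_+\le\tfrac67\sigma^2.$$
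The essential node must respond, and the other nodes must deliver $d$ out of their total $\zeta$. By independence and Markov's inequality,
$$\Pr(1-e^{-T}\le u)\le u\min(1,u/\sigma),\qquad0\le u\le1.$$
Integrating against the weights $1$ and $2(1-u)$ yields
$$\phi_1\le\frac12-\frac{\sigma^2}6,\qquad\phi_2\le\frac13-\frac{\sigma^2}3+\frac{\sigma^3}6\le\frac13-\frac{2\sigma^2}9.$$
Hence
$$1-\beta_1\ge\frac{2\sigma^2}{3+\sigma^2}\ge\frac47\sigma^2,\qquad1-\beta_2\ge\frac{3\sigma^2}{3+\sigma^2}\ge\frac67\sigma^2.$$
Since $4/7>9/16$, (11) follows.

### C. At Least Two Essential Nodes

Since $aP\le1\le X$, we have $X-aP\ge1-aP/X$. It suffices to bound $\beta_a$ by the latter quantity.

Put $\pi_j=(1-1/j)^j$. From $\log\frac j{j-1}\ge1/(j-\frac12)$, we get
$$e\pi_j\le\sqrt{1-1/j}\le1-\frac1{2j}. \tag{13}$$
The AM–GM inequality gives $P\le(1-s/j)^je^{s-X}$. This expression decreases in $s$, and $s\ge1-d$. Thus
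$$P\le\pi_j\Big(1+\frac d{j-1}\Big)^je^{-d-c}\le\pi_j\Big(1+\frac d{j-1}\Big)e^{-c}.$$
Also $P\le e^{-1-c}$ and $Xe^c\ge1+2c$. Therefore
$$\frac PX\le\frac{\min\{\pi_j(1+\frac d{j-1}),\ 1/e\}}{1+2c}. \tag{14}$$

*Suppose that $d\le2(j-1)c$.* Then $P/X\le\pi_j$. By (9), it suffices that $M_j(a)\le1-a\pi_j$. For $j=2$, this reads $2/(a+3)\le1-a/4$, which holds iff $a\le a_*$.

For $j\ge3$, it holds on all of $[1,e]$. Indeed, $M_j$ is decreasing, with $M_j(1)=1/j$ and $M_j(2)=4/(j(j+3))$, and the following checks cover the interval.

- For $a\le2$, we have $1/j\le1-2\pi_j$. This reads $1/3\le11/27$ for $j=3$, and follows from $1/4<1-2/e$ for $j\ge4$.
- For $a\ge2$ and $j\ge5$, (13) gives $M_j(2)\le1/(2j)\le1-e\pi_j$.
- For $2\le a\le5/2$, we have $M_3(2)=2/9<1-\frac52\pi_3$ and $M_4(2)=1/7<1-\frac52\pi_4$.
- For $a\ge5/2$, we have $M_3(5/2)=8/43<0.19<1-e\pi_3$ and $M_4(5/2)<1/8\le1-e\pi_4$.

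*Suppose that $d>2(j-1)c$.* Then $\nu>2(j-1)$ and $\kappa>4$. Let $0<a_0\le e$ and $d_0>0$ satisfy $a_0\pi_j(1+d_0/(j-1))\le1$. We claim that
$$\frac{a_0P}X\le\frac\nu{\nu+2d_0}. \tag{15}$$
Substitute $c=d/\nu$ in (14). For $d\ge d_0$, use the second term of the minimum. For $d<d_0$, use the first term, noting that $(1+d/(j-1))/(1+2d/\nu)$ increases with $d$ for fixed $\nu$. This proves (15).

By (13), the choice $(a_0,d_0)=(e,2/5)$ is allowed for every $j\ge2$. It gives $eP/X\le1-4/(5\nu+4)$. This is at most $1-Q$ whenever
$$\kappa(\kappa+5)-15\nu-12\ge0.$$
For $j\ge3$, the left side is at least $\nu^2-4\nu+12>0$. For $j=2$, it equals $\nu^2-6\nu+2$, which is positive when $\nu\ge6$.

For $j=2$, the choice $(a_0,d_0)=(8/3,1/2)$ is also allowed. It gives
$$\frac83\cdot\frac PX\le1-\frac1{\nu+1}\le1-Q,$$
because $\kappa(\kappa+5)-12(\nu+1)=(\nu-1)(\nu-2)\ge0$.

By (10), these bounds prove (5) for $2\le a\le e$, except possibly when $j=2$, $\nu<6$ and $a>8/3>a_*$.

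Finally, let $1\le a\le2$. We have shown that $\frac83P/X\le1-Q$ for every $j\ge2$. Hence
$$1-\frac{aP}X\ge\frac14+\frac34Q\ge\frac2\kappa\ge\beta_a,$$
where the middle inequality is equivalent to $(\kappa-4)(\kappa+1)\ge0$.

Every exception found above has $a>a_*$, $j=2$ and $d\le6c$, as claimed. ∎
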